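# Random-depth pooling is the optimal batched design for evaluating ranking functions under independent relevance

Claude

*Autonomous unpublished manuscript*

**Abstract** Relevance judgments are the main expense in evaluating ranking functions. Optimal sampling distributions are known for whole queries, and for single documents when the performance measure is a sum over documents. We solve the document-level problem for arbitrary measures. Errors are averaged over a model with independent relevance labels, and procedures are *batched*: they fix the documents to be judged for a query before seeing any of its labels. Every unbiased batched procedure is dominated, for all measures and ranking functions at once, by one that judges a nested pool of random depth. We determine the exact minimum error for a given expected cost. For a fixed number of grades, we compute the optimal design in polynomial time for Discounted Cumulative Gain, its normalized version, Expected Reciprocal Rank (ERR), and Average Precision (AP). In large pools, biased estimators do no better in the local minimax sense. We also show that, over arbitrary label distributions and list lengths, judging documents independently yields the parametric rate for ERR and AP only when the judged fraction reaches a sharp threshold.

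**Keywords** Information retrieval · Active evaluation · Pooling · Submodular optimization

## 1 Introduction

This paper studies which documents should be judged when ranking functions have to be evaluated or compared on a limited budget.

Sawade et al. (2013) derive cost-optimal distributions for sampling *queries*, and compute them in polynomial time from a model with independent relevance labels. All documents retrieved for a sampled query are then judged, however little they affect the result. They point out why sampling *documents* is harder: under Expected Reciprocal Rank, the contribution of a document depends on every label above it. They leave open how to trade the depth of judging against the number of queries. Schnabel et al. (2016) optimize document sampling for measures that decompose linearly, and handle normalized measures by biased ratios.

For a nonlinear measure, it matters which documents are judged together. A design is a distribution over exponentially many sets of documents, and the estimator has to be optimized along with it. We solve this problem exactly under two conditions. The relevance model has independent labels, as in Sawade et al. (2013), and the documents of a query are requested in one batch. The batch may depend on the labels of other queries. Our results are the following.

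- Among designs with given inclusion probabilities, one is best for the unbiased estimation of every measure of every ranking function. It draws one random threshold per query and judges all documents above it. Among label distributions of full support, only independent ones have this property (Theorem 1).
- The optimal pools are the vertices of the concave envelope of explained variance against cost, and its slopes give the optimal probabilities and the exact minimum error (Theorem 2). In large pools, this is also the local minimax error over all estimators (Theorem 3).
- For the standard measures and a fixed number of grades, the design and its estimator can be computed in polynomial time (Theorem 4).
- For ERR, unbiased estimation from sampled queries or independently sampled documents can be worse by a factor of the order of the list length (Theorem 5). If the label distribution and list length are arbitrary, independent sampling below a sharp threshold even changes the rate of convergence for ERR and AP. We determine that rate up to logarithmic factors (Theorem 6).

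Section 2 introduces the setting. Section 3 derives the optimal design, and Sect. 4 shows how to compute it. Section 5 compares it with other designs. Section 6 reviews earlier work, and Sect. 7 concludes.

## 2 Problem setting

Let $D$ be a pool of $m$ queries. Query $x$ has a set $Z_x$ of at most $n$ documents. We regard these sets as disjoint and write $Z$ for their union. Each $z\in Z$ has a label $y_z$ in a finite set $\mathcal Y$ of grades with minimum $0$ and maximum $y_{\max}>0$. The labels of a set $S$ are denoted by $\mathbf y_S$.

For a list with labels $y_1,\dots,y_n$, Discounted Cumulative Gain (DCG) is $\sum_k(2^{y_k}-1)/\log_2(k+1)$, and nDCG divides it by the DCG of an ideal list (Järvelin and Kekäläinen 2002). With $U_k=1-(2^{y_k}-1)/2^{y_{\max}}$, ERR (Chapelle et al. 2009) is

$$L_{err}=\sum_{k=1}^n\frac{1-U_k}{k}\prod_{l<k}U_l=1-\sum_{k=1}^n w_k\prod_{l\le k}U_l, \tag{1}$$

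where $w_k=1/(k(k+1))$ for $k<n$ and $w_n=1/n$. For binary labels, AP is $\sum_{i\le j}y_iy_j/j$ divided by the number of relevant documents. Both nDCG and AP are zero if no document is relevant.

We want to estimate *targets*

$$F_t(\mathbf y)=\sum_{x\in D}f_{t,x}(\mathbf y_{Z_x}),\qquad t=1,\dots,T,$$

where the real functions $f_{t,x}$ are known but arbitrary. The mean performance of a ranking function is a target, and so is the difference between two ranking functions. A target is *additive* if it is a sum of functions of single labels, as for DCG.

Judging a set $S\subseteq Z_x$ costs

$$c_x(S)=\lambda_x\,\mathbb I[S\ne\emptyset]+\sum_{z\in S}\lambda_z.$$

Here $\lambda_x\ge0$ is the effort of understanding the query and $\lambda_z>0$ that of reading the document. For $S\subseteq Z$, let $c(S)=\sum_xc_x(S\cap Z_x)$.

A *procedure* draws a random seed, judges documents sequentially, and returns estimates $\hat F_t$. We write $S$ for the set it has judged at the end. It is *unbiased* if $\mathbb E[\hat F_t\mid\mathbf y]=F_t(\mathbf y)$ for every $\mathbf y$. It is *batched* if it visits each query at most once and chooses all documents for that query at the start of the visit. The next query and its batch may depend on everything seen before. Every design that chooses $S$ without looking at labels is batched.

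We are given a relevance model $\theta$ under which all labels are independent and every grade has positive probability. Unless stated otherwise, expectations are over $\theta$ and the seed. For a budget $\Lambda>0$, the problem is to find, among unbiased batched procedures,

$$V^*(\Lambda)=\min\ \sum_{t=1}^T\mathbb E\big[(\hat F_t-F_t)^2\big]\quad\text{s.t.}\quad\mathbb E[c(S)]\le\Lambda. \tag{2}$$

Unbiasedness is required for all label vectors, so a wrong model affects only the variance.

## 3 Optimal document sampling

We use the Hoeffding decomposition (Hoeffding 1948; Efron and Stein 1981). Under independence, a target can be written as $F=\mathbb E[F]+\sum_AF_A$, where $A$ ranges over the nonempty sets of documents that belong to a single query. The component $F_A$ depends only on $\mathbf y_A$, distinct components are orthogonal, and for every fixed set $B$,

$$\mathbb E[F_A\mid\mathbf y_B]=F_A\,\mathbb I[A\subseteq B]. \tag{3}$$

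Let $\sigma_A^2=\mathbb E[F_A^2]$. Components with $\sigma_A=0$ vanish identically and are omitted from all sums.

Given $\pi\in[0,1]^Z$, the *pooling design* draws independent uniform numbers $u_x\in(0,1)$ and judges $z\in Z_x$ if $\pi_z\ge u_x$. Let $\pi^{(1)}>\pi^{(2)}>\cdots$ be the positive values of $\pi$ on $Z_x$, let $B_j=\{z\in Z_x:\pi_z\ge\pi^{(j)}\}$, and let $B_0=\emptyset$. The *pooling estimator* of $F=\sum_xf_x$ is $\sum_x\hat f_x$, where

$$\hat f_x=\mathbb E[f_x]+\sum_{j:\,\pi^{(j)}\ge u_x}\frac{\mathbb E[f_x\mid\mathbf y_{B_j}]-\mathbb E[f_x\mid\mathbf y_{B_{j-1}}]}{\pi^{(j)}}. \tag{4}$$

With $\pi_A=\min_{z\in A}\pi_z$, define

$$V_F(\pi)=\sum_A\sigma_A^2\Big(\frac1{\pi_A}-1\Big),\qquad C(\pi)=\sum_x\lambda_x\max_{z\in Z_x}\pi_z+\sum_z\lambda_z\pi_z.$$

The second quantity is the expected cost of the pooling design.

**Theorem 1** (Dominance of pooling)

*(a) Let a batched procedure have inclusion probabilities $\pi_z=\Pr(z\in S)$. Its expected cost is at least $C(\pi)$. For every target $F$ that it estimates without bias, the pooling estimator is unbiased as well and has expected squared error*

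$$V_F(\pi)\le\mathbb E\big[(\hat F-F)^2\big].$$

*(b) Let the labels of one query follow a distribution $P$ of full support under which they are not independent. Then there are a label-independent design, a target, and an unbiased estimator whose expected squared error under $P$ is smaller than that of every unbiased estimator under the pooling design with the same inclusion probabilities.*

It remains to choose $\pi$. The variance explained by a set $B\subseteq Z_x$ is

$$v_x(B)=\sum_{t=1}^T\operatorname{Var}\big[\mathbb E[f_{t,x}\mid\mathbf y_B]\big]=\sum_{t=1}^T\sum_{A\subseteq B}\sigma_{t,A}^2. \tag{5}$$

For a price $\nu>0$, let $B_x(\nu)$ be the largest maximizer of $v_x-\nu c_x$. Lemma 2 below shows that, as $\nu$ decreases, this set runs through a chain

$$\emptyset=B_{x,0}\subset B_{x,1}\subset\dots\subset B_{x,k_x}.$$

Write $\Delta v_{x,j}$ and $\Delta c_{x,j}$ for the increments of $v_x$ and $c_x$ from $B_{x,j-1}$ to $B_{x,j}$. The last set consists of the documents on which the targets depend. A budget of $\Lambda_{\max}=\sum_xc_x(B_{x,k_x})$ therefore suffices for zero error.

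**Theorem 2** (Optimal sampling) *Let $0<\Lambda<\Lambda_{\max}$. Problem (2) is solved by the pooling design and estimator with*

$$\pi_z^*=\pi^*_{x,j}=\min\Big\{1,\ \gamma\sqrt{\Delta v_{x,j}/\Delta c_{x,j}}\Big\}\quad\text{for }z\in B_{x,j}\setminus B_{x,j-1}, \tag{6}$$

*and $\pi^*_z=0$ for all other documents. The constant $\gamma$ is determined by $\sum_{x,j}\pi^*_{x,j}\Delta c_{x,j}=\Lambda$. The minimum is $\sum_{x,j}\Delta v_{x,j}(1/\pi^*_{x,j}-1)$. If no probability is capped at one, then*

$$V^*(\Lambda)=\frac1\Lambda\Big(\sum_{x,j}\sqrt{\Delta v_{x,j}\,\Delta c_{x,j}}\Big)^2-\sum_t\operatorname{Var}[F_t]. \tag{7}$$

The proofs use two lemmata, which are proved in the Appendix.

**Lemma 1** (Variance bound) *Let a procedure estimate $F$ without bias, and let $q_A=\Pr(A\subseteq S)$. Then $q_A>0$ whenever $\sigma_A>0$. If the procedure is batched or $F$ is additive, then*

$$\mathbb E\big[(\hat F-F)^2\big]\ge\sum_A\sigma_A^2\Big(\frac1{q_A}-1\Big).$$

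**Lemma 2** (Nested maximizers) *The largest maximizer $B_x(\nu)$ exists and grows as $\nu$ decreases. It is empty for large $\nu$. For small $\nu$, it is the set of documents on which some $f_{t,x}$ depends. Moreover, $B_{x,j}\subseteq B_x(\nu)$ if and only if $\nu\le\Delta v_{x,j}/\Delta c_{x,j}$, for $j\ge1$.*

*Proof of Theorems 1(a) and 2* The probability of judging some document of $x$ is at least $\max_{z\in Z_x}\pi_z$, so $\mathbb E[c(S)]\ge C(\pi)$. Since $q_A\le\pi_A$, Lemma 1 shows that $\pi_A>0$ whenever $\sigma_A>0$, and that the procedure has error at least $V_F(\pi)$.

By Eq. (3), the $j$th numerator in Eq. (4) is the sum of the components $F_A$ with $A\subseteq Z_x$ and $\pi_A=\pi^{(j)}$. The pooling estimator therefore deviates from $F$ by

$$\sum_x\sum_{A\subseteq Z_x}F_A\Big(\frac{\mathbb I[u_x\le\pi_A]}{\pi_A}-1\Big).$$

This has mean zero for every $\mathbf y$. The components are orthogonal and independent of the $u_x$, so its second moment is $V_F(\pi)$. This proves Theorem 1(a).

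Problem (2) thus reduces to minimizing $V(\pi)=\sum_tV_{F_t}(\pi)$ subject to $C(\pi)\le\Lambda$. Let $S_x(u)=\{z\in Z_x:\pi_z\ge u\}$. For $A\subseteq Z_x$,

$$\frac1{\pi_A}-1=\int_0^1\mathbb I[A\not\subseteq S_x(u)]\,\frac{du}{u^2},\qquad\text{and}\qquad C(\pi)=\sum_x\int_0^1c_x(S_x(u))\,du.$$

With Eq. (5), this gives

$$V(\pi)+\frac{C(\pi)}{\gamma^2}=\sum_x\int_0^1\Big[v_x(Z_x)-v_x(S_x(u))+\frac{u^2}{\gamma^2}c_x(S_x(u))\Big]\frac{du}{u^2}. \tag{8}$$

For each $x$ and $u$, the integrand is minimized by the set $B_x(u^2/\gamma^2)$. By Lemma 2, these are exactly the level sets of $\pi^*$. Hence $\pi^*$ minimizes Eq. (8).

The cost $C(\pi^*)=\sum_{x,j}\pi^*_{x,j}\Delta c_{x,j}$ increases continuously from $0$ to $\Lambda_{\max}$ with $\gamma$, so it can be made equal to $\Lambda$. Then $C(\pi)\le\Lambda$ implies $V(\pi)\ge V(\pi^*)$. Grouping the sets $A$ by the first $B_{x,j}$ that contains them gives the stated minimum. Without capping, $\Lambda=\gamma\sum_{x,j}\sqrt{\Delta v_{x,j}\Delta c_{x,j}}$, and Eq. (7) follows. $\square$

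Some estimators in use, including the self-normalized one of Sawade et al. (2013), are biased. To include them, replace each query by $N$ copies with independent label vectors, and average the targets over the copies. Let all copies of $x$ have label distribution $P_x$, which need not be a product. Let $\mathcal P_N$ be the set of families $P=(P_x)$ whose probabilities differ from those of $\theta$ by at most $N^{-1/4}$.

**Theorem 3** (Arbitrary estimators) *Fix the original pool, targets, model, and budget. Every sequence of batched procedures with expected cost at most $N\Lambda$ under all $P\in\mathcal P_N$ satisfies*

$$\liminf_{N\to\infty}\ N\sup_{P\in\mathcal P_N}\sum_t\mathbb E_P\big[(\hat F_t-F_t)^2\big]\ge V^*(\Lambda).$$

*Applying the solution of Problem (2) to every copy attains equality.*

Theorems 1(b) and 3 are proved in the Appendix.

## 4 Computing the sampling distribution

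Two special cases of Eq. (6) are familiar. If all documents of a query form one block, the query is sampled in proportion to its standard deviation divided by the square root of its cost. This is the form found by Sawade et al. (2013), with the conditional variance in place of the second moment about the overall mean. For additive targets and $\lambda_x=0$, the same rule applies to single documents. In general, the chain determines which documents should be judged together and in which order. It does not depend on the budget.

The chain is defined by maximizing over exponentially many sets, and Eq. (5) has exponentially many terms. Neither has to be enumerated.

**Theorem 4** (Polynomial-time computation) *Fix $\mathcal Y$. Let each $f_{t,x}$ be a given linear combination of DCG, nDCG, ERR, and AP values of rankings of documents in $Z_x$. Then $\pi^*$ and the estimates of Eq. (4) can be computed with polynomially many arithmetic operations, comparisons, and square roots.*

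The proof in the Appendix evaluates $v_x$ by dynamic programming and finds the chain by submodular function minimization. Algorithm 1 summarizes the method.

**Algorithm 1** Optimal random-depth pooling

**input** Targets $F_1,\dots,F_T$; relevance model $\theta$; costs; budget $\Lambda<\Lambda_{\max}$.

1. Compute the chain $B_{x,1}\subset\dots\subset B_{x,k_x}$ of every query.
2. Compute $\gamma$ and the probabilities $\pi^*_{x,j}$ (Eq. (6)).
3. For every query, draw $u_x$ uniformly from $(0,1)$.
4. Judge the largest set $B_{x,j}$ with $\pi^*_{x,j}\ge u_x$, if there is one.

**output** The estimates $\hat F_t=\sum_x\hat f_{t,x}$ (Eq. (4)).

## 5 Comparative studies

The comparisons in this section are analytical. Their proofs are in the Appendix.

### 5.1 Query sampling and independent document sampling

A *two-stage design* selects a random set of queries without looking at labels. It then judges each document $z$ of a selected query independently with some probability $p_z$. Query sampling is the case in which all $p_z$ equal one.

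**Theorem 5** (Gain for ERR) *Let the target be the mean ERR of one ranking function with lists of length $n$, and let $\lambda_x=0$ and $\lambda_z=1$.*

*(a) For every model and every $n$, $V^*(\Lambda)\le2/\Lambda$.*

*(b) If labels are uniform on $\{0,1\}$ and $\Lambda\le m$, every unbiased estimator under every two-stage design with expected cost at most $\Lambda$ has expected squared error at least $(c_0n-1)/\Lambda$. Here $c_0>0$ is an absolute constant.*

Thus the cost of estimating ERR without bias need not grow with the list length.

### 5.2 Uniformly incomplete judgments

We now drop both the model and the requirement of unbiasedness. Let $N$ label vectors be drawn independently from an unknown distribution $P$, under which the labels of a list may be dependent. Each document is judged independently with probability $p\in(0,1)$. This models the uniformly incomplete judgments for which inferred AP was designed (Yilmaz and Aslam 2006). For a measure $L$, let

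$$r_N=\inf_{\hat R}\ \sup_{n,P}\ \mathbb E_P\big[(\hat R-\mathbb E_P[L])^2\big]^{1/2}.$$

Set $\rho=1-2^{-y_{\max}}$ for ERR. For AP, with binary labels and all documents ranked, set $\rho=1$.

**Theorem 6** (Threshold for independent sampling) *Let $L$ be ERR or AP. If $p\ge\rho/2$, then $r_N=\Theta(N^{-1/2})$, and an unbiased estimator attains this rate. If $p<\rho/2$, then for large $N$,*

$$\frac{c_1N^{-\alpha/2}}{(\log N)^{12}}\le r_N\le c_2N^{-\alpha/2},\qquad\alpha=\frac{p(2-\rho)}{\rho(1-p)}<1.$$

*The positive constants depend only on $p$ and $\rho$.*

For example, if a tenth of the documents are judged, the minimax error for mean AP decays like $N^{-1/18}$, up to logarithms. The pooling design with the same inclusion probabilities judges a tenth of the queries completely and has error $O(N^{-1/2})$.

### 5.3 Adaptivity within a query

The restriction to batched procedures cannot be dropped for all targets. For $F=y_1y_2$, the second judgment can be skipped when $y_1=0$, so zero error is possible below the budget $\Lambda_{\max}$. The following result limits such gains. Let $\sigma_z=\sigma_{\{z\}}$ and $\bar\sigma_z^2=\sum_{A\ni z}\sigma_A^2$.

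**Proposition 1** *For additive targets, Theorems 1(a) and 2 hold against all unbiased procedures, batched or not. More generally, suppose that $\bar\sigma_z^2\le\kappa\sigma_z^2$ for all $z$. If any procedure with inclusion probabilities $\pi$ estimates $F$ without bias, then pooling with probabilities $\min\{1,4\kappa\pi_z\}$ has no larger expected squared error and at most $4\kappa$ times the expected cost. For the mean ERR of one ranking function, one can take $\kappa=\max_x\prod_k\mathbb E[U_k^2]/\mathbb E[U_k]^2$, with the product over the list for $x$.*

## 6 Related work

Pooling to a fixed depth is the classical way to build test collections (Spärck Jones and van Rijsbergen 1975). Document sampling was developed by Aslam et al. (2006) and Yilmaz and Aslam (2006), while Carterette et al. (2006) select documents sequentially for a comparison. The closest results are those of Sawade et al. (2013) for queries and Schnabel et al. (2016) for linearly decomposable measures. Both optimize within a family of importance sampling estimators. Theorem 2 optimizes over all unbiased estimators and batched designs, for any measure.

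For additive targets, Lemma 1 is the bound of Godambe and Joshi (1965). Liu and Thompson (1983) study quadratic functions of finite populations. Our proof applies the Godambe–Joshi argument to all Hoeffding components. The step that makes the resulting bound useful is that a single coupling maximizes all joint inclusion probabilities simultaneously.

The form of Eq. (4) is known from monotone missing data (Robins et al. 1994) and randomized truncation (Rhee and Glynn 2015). The latter idea also gives Theorem 5(a). Rhee and Glynn (2015) and Kahalé (2020) optimize probabilities along a *given* sequence of levels or coordinates. Schaden and Ullmann (2020) optimize linear estimators over all groups of models, which leads to a problem of exponential size. To our knowledge, it has not been shown before that a nested design is exactly optimal among all batched designs and that its order can be found efficiently.

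The set function in Eq. (5) is a closed Sobol' index (see Owen 2014). The integral over level sets and the chain of maximizers are standard tools of submodular optimization (Lovász 1983; Fujishige 1980). Theorem 3 uses the van Trees method (Gill and Levit 1995).

Theorem 6 builds on Polyanskiy et al. (2017). For recovering the probability of one binary string under erasures, they found the threshold $1/2$ and the exponent that corresponds to $\rho=1$. The analytic continuation and the extremal function in our proof follow their approach. We add bounds for ERR and AP that are uniform in the list length, the corresponding hard instances, and the dependence on the grading scale.

## 7 Conclusions

Under a model with independent labels, random-depth pooling is the optimal batched design for the unbiased evaluation and comparison of ranking functions, whatever the measure. The optimal pools and probabilities follow from the trade-off between explained variance and cost. For the standard measures and a fixed number of grades, they can be computed in polynomial time. Sampling documents independently can be much less efficient.

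We have not determined the optimal design for dependent labels. For nonlinear measures, we have bounded the gain from reacting to labels within a query only under the condition of Proposition 1. We also report no experiments, so the savings on real collections remain to be measured.

## Appendix

*Proof of Lemma 1* Let $H$ be the transcript, which consists of the seed, the judged documents, and their labels. For a fixed seed, the event that a given transcript occurs constrains only the judged labels. Given $H$, the other labels are therefore independent with their model distributions. By Eq. (3), $\mathbb E[F_A\mid H]=F_A\mathbb I[A\subseteq S]$. Since $\hat F$ is unbiased and a function of $H$,

$$\sigma_A^2=\mathbb E[FF_A]=\mathbb E[\hat FF_A]=\mathbb E\big[\hat FF_A\mathbb I[A\subseteq S]\big]. \tag{9}$$

Thus $\sigma_A>0$ implies $q_A>0$. Set

$$G=\sum_A\frac{F_A\mathbb I[A\subseteq S]}{q_A},\qquad Q=\sum_A\frac{\sigma_A^2}{q_A}.$$

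Equation (9) gives $\mathbb E[\hat FG]=Q$.

Suppose that the procedure is batched, and condition on the past at the start of a visit. The batch $B$ is then fixed and its labels have their model distribution. The contribution of the visit to $G$ has conditional mean zero and conditional variance $\sum_{A\subseteq B}\sigma_A^2/q_A^2$. Summing these martingale differences gives $\mathbb E[G]=0$ and $\mathbb E[G^2]=Q$. If $F$ is additive, only singletons occur, and the same argument applies to any procedure with single judgments as steps.

By Cauchy–Schwarz, $\operatorname{Var}[\hat F]\ge Q$. Unbiasedness gives $\mathbb E[(\hat F-F)^2]=\operatorname{Var}[\hat F]-\operatorname{Var}[F]$, and $\operatorname{Var}[F]=\sum_A\sigma_A^2$. $\square$

*Proof of Lemma 2* We drop the index $x$. Each function $B\mapsto\mathbb I[A\subseteq B]$ is supermodular, and $c$ is submodular and strictly increasing. Hence $g_\nu=v-\nu c$ is supermodular. Let $\nu'\le\nu$, and let $B$ and $B'$ maximize $g_\nu$ and $g_{\nu'}$. Then

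$$g_{\nu'}(B\cup B')-g_{\nu'}(B')\ge g_\nu(B\cup B')-g_\nu(B')\ge g_\nu(B)-g_\nu(B\cap B')\ge0.$$

So $B\cup B'$ maximizes $g_{\nu'}$. This proves that the largest maximizer exists and is monotone.

For large $\nu$ it is empty. For small $\nu$ it is the cheapest set that maximizes $v$, which is the union of all $A$ with some $\sigma_{t,A}>0$. The value of $B(\cdot)$ immediately to the left of $\nu$ is a maximizer at $\nu$ and contains $B(\nu)$, so it equals $B(\nu)$. Hence $\{\nu:B_j\subseteq B(\nu)\}$ is an interval $(0,\nu_j]$. Both $B_{j-1}$ and $B_j$ are maximizers at $\nu_j$, which gives $\nu_j=\Delta v_j/\Delta c_j$. $\square$

*Proof of Theorem 1(b)* Let $\Pi_B$ denote conditional expectation given $\mathbf y_B$, an orthogonal projection in $L^2(P)$. Consider a label-independent design with $\Pr(S=Z)>0$. Its operator $M=\sum_B\Pr(S=B)\Pi_B$ is positive definite. Put $h=M^{-1}F$.

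The estimator $\Pi_Sh$ is unbiased and has second moment $\langle F,h\rangle$. Every unbiased $\hat F$ satisfies $\mathbb E[\hat F\,\Pi_Sh]=\langle F,h\rangle$. By Cauchy–Schwarz, the least second moment of an unbiased estimator is therefore $\langle F,M^{-1}F\rangle$.

Suppose that pooling is never worse. For $\emptyset\ne B\ne Z$, consider the design that chooses $B$, $Z\setminus B$, or $Z$, each with probability $1/3$. Its pooling design chooses $Z$ with probability $2/3$ and $\emptyset$ otherwise. Inversion reverses the order of positive definite operators, so

$$\Pi_B+\Pi_{Z\setminus B}+I\preceq2I+\Pi_\emptyset.$$

Applied to a centered function $g$ of $\mathbf y_B$, this yields $\Pi_{Z\setminus B}\,g=0$. Thus $\mathbf y_B$ and $\mathbf y_{Z\setminus B}$ are independent for every $B$, contrary to the assumption. $\square$

*Proof of Theorem 3* For the pooling design, $N$ times the error does not depend on $N$. It is continuous in $P$ and equals $V^*(\Lambda)$ at $\theta$. This proves attainment.

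For the lower bound, put a prior density $\omega$ on $\mathcal P_N$ by shrinking the square of a fixed smooth bump function by the factor $N^{-1/4}$. Its Fisher information in a fixed direction is $O(N^{1/2})$. Expectations in the rest of this proof include the prior, while $F_A$ and $\sigma_A$ still refer to the original pool under $\theta$.

For $A\subseteq Z_x$, average over the copies of $x$ the probability that all of $A$ is judged. Pass to a subsequence that realizes the lower limit and along which these averages converge to numbers $q_A$. With $\pi_z=q_{\{z\}}$, we have $q_A\le\pi_A$ and $C(\pi)\le\Lambda$. It suffices to show for each target that

$$\liminf N\,\mathbb E[(\hat F-F)^2]\ge\sum_A\sigma_A^2(1/q_A-1). \tag{10}$$

Let $\psi=\mathbb E_P[F\mid H]$. Then

$$\mathbb E[(\hat F-F)^2]=\mathbb E\big[\operatorname{Var}_P[F\mid H]\big]+\mathbb E[(\hat F-\psi)^2].$$

Given $P$ and $H$, the copies are independent. Given $P$, the batch chosen for a copy is independent of the labels of that copy. By continuity at $\theta$, $N$ times the first term tends to $\sum_A\sigma_A^2(1-q_A)$.

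For the second term, fix $\varepsilon>0$ and set

$$\beta_A=\frac{1-q_A}{q_A+\varepsilon},\qquad h_x=\sum_{A\subseteq Z_x}\beta_AF_A,\qquad X=\sum_A\beta_A\sigma_A^2(1-q_A).$$

Let $\partial$ denote the derivative with respect to $P$ in the direction $(\theta_xh_x)_x$, where $\theta_x$ is the model distribution of $\mathbf y_{Z_x}$. Let $\ell$ be the likelihood of $H$. It is the product over the copies of the probabilities of their observed labels. Integration by parts gives

$$\mathbb E\big[(\hat F-\psi)\,\partial\log(\omega\ell)\big]=\mathbb E[\partial\psi]. \tag{11}$$

At $\theta$, and for a fixed batch $B$, we have $\partial\,\mathbb E_P[f_x\mid\mathbf y_B]=\operatorname{Cov}_\theta[f_x,h_x\mid\mathbf y_B]$. Its mean is the sum of $\beta_A\sigma_A^2$ over the sets $A\subseteq Z_x$ not contained in $B$. Hence $\mathbb E[\partial\psi]\to X$.

At $\theta$, the score of the batch is $\mathbb E_\theta[h_x\mid\mathbf y_B]$, with variance $\sum_{A\subseteq B}\beta_A^2\sigma_A^2$. Given $P$, the scores of successive batches are martingale differences. By continuity and the bound on the information of the prior,

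$$\frac1N\mathbb E\big[(\partial\log(\omega\ell))^2\big]\to\sum_A\beta_A^2\sigma_A^2q_A\le X.$$

Cauchy–Schwarz in Eq. (11) gives $\liminf N\,\mathbb E[(\hat F-\psi)^2]\ge X$. Let $\varepsilon\to0$ and add the first term. Since $(1-q)+(1-q)^2/q=1/q-1$, Eq. (10) follows. $\square$

*Proof of Theorem 4* Fix a query, and let $\mathbf a(\mathbf y)$ count its documents of each grade. Each of the four measures, and hence each $f=f_{t,x}$, has the form

$$f(\mathbf y)=\sum_{k=1}^Kg_k(\mathbf a(\mathbf y))\prod_{z\in Z_x}\phi_{k,z}(y_z)$$

with polynomially many terms. DCG and ERR have one term per rank, with $g_k=1$. For nDCG, $g_k$ is the reciprocal of the ideal DCG, which depends only on the counts. AP has one term per pair of ranks, and $g_k$ is the reciprocal of the number of relevant documents. Reciprocals of zero are read as zero.

For $B\subseteq Z_x$, let $\mathbf y'$ agree with $\mathbf y$ on $B$ and be drawn independently elsewhere. Then

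$$\operatorname{Var}\big[\mathbb E[f\mid\mathbf y_B]\big]=\mathbb E[f(\mathbf y)f(\mathbf y')]-\mathbb E[f]^2.$$

The pairs $(y_z,y_z')$ are independent across documents. Number the documents and fix two terms $k,l$. Starting from $W_0(\mathbf a,\mathbf a')=\mathbb I[\mathbf a=\mathbf a'=0]$, compute

$$W_z(\mathbf a,\mathbf a')=\sum_{b,b'\in\mathcal Y}\Pr(y_z=b,y'_z=b')\,\phi_{k,z}(b)\,\phi_{l,z}(b')\,W_{z-1}(\mathbf a-\mathbf e_b,\mathbf a'-\mathbf e_{b'}),$$

where $\mathbf e_b$ is a unit vector. Each table has at most $(n+1)^{2|\mathcal Y|}$ entries. Summing the last table against $g_k(\mathbf a)g_l(\mathbf a')$, and then over $k$ and $l$, gives $\mathbb E[f(\mathbf y)f(\mathbf y')]$. The same recursion with one count vector gives $\mathbb E[f]$ and $\mathbb E[f\mid\mathbf y_B]$. Thus $v_x$ and Eq. (4) can be evaluated in polynomial time.

A submodular function on $n$ elements can be minimized with polynomially many evaluations, arithmetic operations, and comparisons (Iwata et al. 2001). We apply this to $\nu c_x-v_x$. A document belongs to $B_x(\nu)$ exactly if forcing its inclusion leaves the minimum unchanged, so $B_x(\nu)$ is computable.

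The ends of the chain are $\emptyset$ and $\{z:v_x(Z_x\setminus\{z\})<v_x(Z_x)\}$. Given two members $B\subset B'$, compute $B_x(\nu)$ for

$$\nu=\frac{v_x(B')-v_x(B)}{c_x(B')-c_x(B)}.$$

This price is a weighted average of the strictly decreasing slopes between $B$ and $B'$. By Lemma 2, $B_x(\nu)=B'$ if the two members are consecutive, and $B_x(\nu)$ lies strictly between them otherwise. Recursion finds the chain in at most $2n$ such steps. Finally, the equation for $\gamma$ is piecewise linear and is solved by sorting its breakpoints. $\square$

*Proof of Theorem 5* (a) Let $\gamma=\Lambda/(2m)$, and pool with $\pi_k=\min\{1,\gamma/k^2\}$ at rank $k$. The expected cost is at most $\Lambda$. The numbers $a_k=(1-U_k)\prod_{l<k}U_l$ are nonnegative and sum to at most one, and $a_k$ is known whenever $u_x\le\pi_k$. Hence $\sum_ka_k\mathbb I[u_x\le\pi_k]/(k\pi_k)$ is an unbiased estimator of the ERR of the query. By Jensen's inequality, its variance for any labels is at most

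$$\sum_ka_kk^{-2}(1/\pi_k-1)\le1/\gamma.$$

Averaging over the queries gives error at most $1/(m\gamma)=2/\Lambda$.

(b) Here $U_k$ has mean $3/4$ and variance $1/16$. By Eq. (1), the components of the ERR of one query are

$$F_A=-\prod_{l\in A}\big(U_l-\tfrac34\big)\sum_{k\ge\max A}w_k\big(\tfrac34\big)^{k-|A|}.$$

Therefore $\sigma_{\{1\}}^2\ge1/64$ and $\sigma_A^2\ge n^{-2}(1/16)^{|A|}(9/16)^{n-|A|}$.

Let $q_x$ be the probability of selecting $x$. Put $s_x=\sum_{z\in Z_x}p_z$ and $W_x=\sum_A\sigma_A^2/\prod_{z\in A}p_z$. The expected cost is $\sum_xq_xs_x\le\Lambda$. By Lemma 1 and Cauchy–Schwarz, the error is at least

$$\frac1{m^2}\sum_x\Big(\frac{W_x}{q_x}-1\Big)\ge\frac{\min_xW_xs_x}{\Lambda}-\frac1m.$$

If $s_x\ge n/8$, then $W_xs_x\ge n/512$. Otherwise let $r=n/(16s_x)>1/2$. Convexity of $p\mapsto\log(9/16+1/(16p))$ gives

$$n^2W_x\ge\big(\tfrac9{16}+r\big)^n-\big(\tfrac9{16}\big)^n\ge r\big(\tfrac{17}{16}\big)^{n-1}.$$

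So $W_xs_x\ge(17/16)^{n-1}/(16n)$. In both cases $W_xs_x\ge c_0n$, and $1/m\le1/\Lambda$ completes the proof. $\square$

*Proof of Theorem 6, upper bounds* Let $L_\xi(\mathbf y)$ be the expected value of $L$ when each label is independently kept with probability $\xi$ and otherwise replaced by zero. This is a polynomial in $\xi$. Let $\tilde{\mathbf y}$ be the observed labels, with zero for unjudged documents. The identity

$$\mathbb E[L_\xi(\tilde{\mathbf y})\mid\mathbf y]=L_{p\xi}(\mathbf y) \tag{12}$$

holds for $\xi\in[0,1]$, and hence for all complex $\xi$. We claim that

$$|L_\xi(\mathbf y)|\le5\quad\text{whenever}\quad|1-\rho\xi|\le1. \tag{13}$$

For ERR, $L_\xi$ is obtained from Eq. (1) by replacing $U_l$ with $1-\xi(1-U_l)$. This is a convex combination of $1$ and $1-\rho\xi$. Since $\sum_kw_k=1$, we get $|L_\xi|\le2$.

For AP with $R\ge1$ relevant documents, let $b_1=\sum_iy_i/i\le R$ and $b_2=\sum_{i<j}y_iy_j/j\le R-1$. Symmetry among the relevant documents gives

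$$L_\xi=b_1\frac{1-(1-\xi)^R}{R}+b_2\frac{R\xi-1+(1-\xi)^R}{R(R-1)},$$

where the second term is absent for $R=1$. The two terms have modulus at most $2$ and $3$, which proves the claim.

If $p\ge\rho/2$, then $L_{1/p}(\tilde{\mathbf y})$ is unbiased and bounded, so its sample mean has error $O(N^{-1/2})$. Lists with one document give the matching lower bound, since they require estimating a Bernoulli mean.

Let $p<\rho/2$, and put $s_0=\rho/2<1<s_1=\rho/(2p)$. The function $\varphi(s)=\mathbb E_P[L_{1/s}(\mathbf y)]$ is analytic for $s\neq0$, and we want to estimate $\varphi(1)$. By Eq. (13), $|\varphi|\le5$ on $\operatorname{Re}s\ge s_0$. Cauchy's formula gives

$$\varphi(1)=\frac1{2\pi i}\Big(\int_{\operatorname{Re}s=s_1}-\int_{\operatorname{Re}s=s_0}\Big)\varphi(s)\frac{e^{\eta(s-1)+(s-1)^2}}{s-1}\,ds$$

for every $\eta\ge0$. On the line $\operatorname{Re}s=s_1$, Eqs. (12) and (13) show that $L_{1/(ps)}(\tilde{\mathbf y})$ is a bounded unbiased estimator of $\varphi(s)$.

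Insert its sample mean in the first integral, omit the second integral, and take the real part. The bias is $O(e^{-\eta(1-s_0)})$, and the standard deviation is $O(e^{\eta(s_1-1)}N^{-1/2})$. Choose $e^{\eta(s_1-s_0)}=N^{1/2}$. Since $(1-s_0)/(s_1-s_0)=\alpha$, both are $O(N^{-\alpha/2})$. $\square$

*Proof of Theorem 6, lower bound for $p<\rho/2$* Let $N$ be large and set

$$\tau=\frac{p\log N}{2(1-p)},\quad\beta=1-\frac1\tau,\quad K=\lceil16\tau^2\log N\rceil,\quad j=\lceil K(p+1/\tau)\rceil,\quad p_*=\frac jK.$$

Then $p_*\le p+2/\tau\le1/2$ and $\beta^{K/2}\le1/N$. Define

$$G(\zeta)=\exp\Big(-\tau\frac{1+\beta\zeta}{1-\beta\zeta}\Big)=\sum_{k\ge0}g_k\zeta^k.$$

The coefficients are real. Since $|G|\le1$ for $|\zeta|<1/\beta$, they satisfy $|g_k|\le\beta^k$. Also $G(1)=e^{-\tau(2\tau-1)}$, so $\bar g=\sum_{k\le K}g_k=O(1/N)$. Let $d_k=g_k-\bar g\,\mathbb I[k=0]$.

Let $\mu_0$ be uniform on $\{0,\dots,K\}$, and let $\mu_1(k)=\mu_0(k)+K^{-3}d_k$. This is again a probability distribution. Under hypothesis $i\in\{0,1\}$, draw $k$ from $\mu_i$. In a fixed block of $K$ ranks, give $k$ uniformly chosen documents the top grade and the others grade zero. All labels outside the block are fixed.

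*A generating function bound.* We first show that for all $a,b$ on the circle with center $1-p_*$ and radius $p_*$,

$$\sum_{k\le K}d_ka^kb^{K-k}=O(N^{-1/2}). \tag{14}$$

It suffices to prove this with $g_k$ in place of $d_k$. On the circle, $|a|\le1$ and $|b|^2\le1-|1-b|^2$. If $|1-b|>1/(2\tau)$, then $|b|^{K/2}\le1/N$. Splitting the sum at $K/2$ bounds it by $2\tau/N$.

Otherwise $\beta/|b|\le1-1/(2\tau)$, and the sum differs from $b^KG(a/b)$ by at most $2\tau\beta^K$. Put $\zeta=\beta a/b$ and $p'=1-\beta+\beta p_*\le p+3/\tau$. Since $|\zeta-\beta a|\le1-\beta$, the point $\zeta$ lies in the disk with center $1-p'$ and radius $p'$. There, $\operatorname{Re}\frac{1+\zeta}{1-\zeta}\ge1/p'-1$. Hence

$$|G(a/b)|\le e^{-\tau(1/p'-1)}\le e^{3/p^2}N^{-1/2},$$

which proves Eq. (14).

*The hypotheses cannot be distinguished.* By Hoeffding's inequality, more than $j$ documents of the block are judged with probability at most $N^{-32}$. Apart from this event, the observation can be simulated from a uniform sample of exactly $j$ documents of the block. In such a sample, the number $u$ of relevant documents is sufficient. Under $\mu_0$, it is uniform on $\{0,\dots,j\}$.

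A sample of size $j$ is an independent sample with rate $p_*$, conditioned on its most likely size. This size has probability at least $1/(K+1)$. Given $k$, the numbers of relevant and irrelevant documents in the independent sample have generating function

$$(1-p_*+p_*z)^k(1-p_*+p_*z')^{K-k}.$$

The coefficients of a polynomial are bounded by its maximum modulus on $|z|=|z'|=1$. By Eq. (14), the probability of each value of $u$ therefore differs between the hypotheses by $O(K^{-2}N^{-1/2})$. The $\chi^2$ divergence for one query is $O(K^{-2}/N)$, so the total variation distance for $N$ queries tends to zero.

*The means are separated.* For ERR, place the block at ranks $1,\dots,K$. Give rank $K+1$ either grade zero or the top grade. The two choices differ in ERR by $\rho(1-\rho)^k/(K+1)$, and

$$\sum_kd_k(1-\rho)^k=G(1-\rho)+O(1/N)\ge N^{-\alpha/2}-O(1/N).$$

For one of the two choices, the means under the hypotheses thus differ by $\Omega(K^{-4}N^{-\alpha/2})$.

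For AP, place a relevant document first, then $M$ irrelevant documents, and then the block. As $M\to\infty$, AP tends to $1/(k+1)$. Since $G\ge e^{-\tau-4}$ on $[0,1/\tau]$ and $e^{-\tau}=N^{-\alpha/2}$,

$$\sum_k\frac{d_k}{k+1}=\int_0^1G(\zeta)\,d\zeta+O(1/N)=\Omega(N^{-\alpha/2}/\tau).$$

For large $M$, the means again differ by $\Omega(K^{-4}N^{-\alpha/2})$.

An estimator whose error is a sufficiently small fraction of this difference would distinguish the hypotheses. Since $K=O(\log^3N)$, the lower bound follows. $\square$

*Proof of Proposition 1* The first claim holds because Lemma 1 covers all procedures when the target is additive. For the second, let $J=\{z:\sigma_z>0,\ 4\kappa\pi_z<1\}$ and

$$G=\sum_{z\in J}\frac{F_{\{z\}}\mathbb I[z\in S]}{\pi_z},\qquad Q=\sum_{z\in J}\frac{\sigma_z^2}{\pi_z}.$$

As in Lemma 1, $\mathbb E[\hat FG]=\mathbb E[G^2]=Q$. Whether $z$ is judged does not depend on $y_z$, and $\bar\sigma_z^2=\mathbb E[\operatorname{Var}[F\mid\mathbf y_{Z\setminus\{z\}}]]$. Applying Cauchy–Schwarz first over $y_z$ and then over the remaining variables gives

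$$\big|\mathbb E\big[FF_{\{z\}}\mathbb I[z\in S]\big]\big|\le\sigma_z\bar\sigma_z\sqrt{\pi_z}\le\sigma_z^2/2\qquad(z\in J).$$

Hence $\mathbb E[(\hat F-F)G]\ge Q/2$, and so $\mathbb E[(\hat F-F)^2]\ge Q/4$. For $\pi'_z=\min\{1,4\kappa\pi_z\}$, we have $C(\pi')\le4\kappa C(\pi)$ and

$$V_F(\pi')\le\sum_{z:\,\bar\sigma_z>0}\bar\sigma_z^2(1/\pi_z'-1)\le Q/4.$$

For ERR, Eq. (1) is affine in $U_z$ with slope $-\Gamma_z$, where $\Gamma_z=\sum_{k\ge z}w_k\prod_{l\le k,\,l\ne z}U_l$. Therefore $\bar\sigma_z^2/\sigma_z^2=\mathbb E[\Gamma_z^2]/\mathbb E[\Gamma_z]^2$. The triangle inequality in $L^2$ and independence bound this ratio by $\prod_l\mathbb E[U_l^2]/\mathbb E[U_l]^2$. $\square$
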